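# THE SHARP CAPACITY–FEASIBILITY–VIOLATION TRADE-OFF FOR HYPERBOLIC ENTAILMENT CONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exactly transitive entailment cones in hyperbolic space need an infeasible ball around the origin, whose radius limits their aperture and capacity. Anonymous (2026) proved this trade-off and removed the ball by allowing violations of transitivity, with a guarantee on the violations that applies only outside the ball. We first show that near the origin their cones have the largest violation possible. We then determine the trade-off for every radius ε of the ball and every non-increasing angular tolerance η < π/2 on chains of entailments. One differential equation gives the extremal cones. They yield sharp bounds on the aperture and on the spread of descendants, which need neither axial symmetry nor rotation invariance. They also maximize the capacity among symmetric cones, up to an additive constant in general and exactly under a mild condition on η. For ε = 0 and constant η, the extremal aperture is arcsin(r sin η): these cones have no infeasible ball, infinite capacity, and violation exactly η at every point. Finally, we find in closed form the least violation at which the original cones can be continued to the whole punctured ball.

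## 1 INTRODUCTION

Entailment cones (Ganea et al., 2018) encode a hierarchy by attaching a geodesic cone to each point of the Poincaré ball. A point entails the points of its cone. The cones are **transitive** if the end of every chain of entailments lies in the cone of its start.

Anonymous (2026) showed what transitivity costs. If symmetric transitive cones are defined outside the ball of radius ε, their aperture and capacity are at most those of the cones of Ganea et al. with the same ball. Both bounds vanish as ε → 0. The same work constructs (0, δ)-transitive cones, which are defined everywhere except the origin, and bounds the angle by which a chain can miss the cone of its start. That bound, however, covers only chains starting outside the former infeasible ball. This leaves open how wide cones can be when *every* chain has to end near the cone of its start.

In this paper, we answer this question. We measure the violation of a chain by the entailment loss between its endpoints, and require it to be at most a tolerance η, which may decay with the radius. Theorem 4.3 gives the sharp trade-off for each pair (ε, η), and the trade-off of Anonymous (2026) follows from its case η = 0. For constant η, the extremal aperture adds one term to the formula of Ganea et al.:

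$$\psi(r)=\arcsin\Big(K\,\frac{1-r^2}{r}+r\sin\eta\Big). \tag{1}$$

Because of the new term, the cones do not collapse at K = 0, where the infeasible ball disappears. Table 1 compares the result with the earlier cones.

Table 1: Worst violation over all starting points and all chains.

| Cones | Infeasible ball | Capacity | Worst violation |
|---|---|---|---|
| Ganea et al. (2018) | radius ε > 0 | finite | 0 |
| $(0,\delta_q)$ cones (Anonymous, 2026) | none | finite | at least π/2 (§3) |
| arcsin(r sin η) (§5) | none | infinite | η, for any chosen η ∈ (0, π/2) |

The theorem also improves the construction in Theorem 5.1 of Anonymous (2026). In §6 we obtain (0, δ)-transitive cones that equal the original cones beyond a chosen radius, with worst violation arbitrarily close to the least possible for that radius.

## 2 BACKGROUND

### 2.1 Related work

The closest work is Anonymous (2026), from which we take the capacity and the use of the entailment loss to measure violations along chains. Its Appendix D considers angular tolerances and enforces them by requiring the widened cones to be transitive. This is sufficient, but widened cones that are transitive need an infeasible ball themselves. We impose only the bound on the violations.

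Other methods keep exact transitivity by changing the shape of the cones. The umbral cones of Yu et al. (2024) are bounded by hypercycles, and the order of Gao et al. (2026) compares the angle at the origin with the radial gap. Huynh et al. (2026) modify the loss. We keep geodesically convex cones and the original loss.

Describing a cone by its trace on the boundary sphere is due to Suzuki et al. (2019). The link between the curvature of a curve and its angle to the radial direction is classical; see Drach (2024) for comparison theorems based on it. The relation between curvature sin η and angular deviation η is also known for curves (Bridgeman & Bromberg, 2023, §3.2). Our upper bound uses a backward-step argument in the style of viability theory (Aubin & Cellina, 1984).

### 2.2 Geodesics in the Poincaré ball model

Let $\mathbb D^n$, $n\ge2$, be the Poincaré ball with origin $O$. We write $r=\|x\|$ and $t=d(O,x)=2\operatorname{arctanh}r$. Radial functions are written in either variable, and primes denote $d/dt$. Set

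$$h_{\max}:=\frac{r}{1-r^2}=\frac{\sinh t}{2}.$$

Points of the boundary sphere are called **ideal**. For an ordinary or ideal point $z\neq x$, let $\Xi(x,z)$ be the angle at $x$ between the outward axis and the geodesic to $z$. We use two standard facts.

**Clairaut's relation** Along a geodesic, $\cosh t$ is strictly convex and $c=h_{\max}\sin\alpha$ is constant, where α is the angle to the outward axis. If $c>0$, the polar angle is monotone and varies by less than π in total. While moving outward from $t_1$ to $t_2$, the geodesic sweeps the polar angle

$$\int_{t_1}^{t_2}G(c,s)\,ds,\qquad G(c,s):=\frac{c}{\sinh s\,\sqrt{h_{\max}(s)^2-c^2}}. \tag{2}$$

The function $G$ takes values in $[0,\infty]$ and is strictly increasing in $c$.

**Endpoints of rays** If ξ is ideal and $\Xi(x,\xi)=\beta$, then $\angle xO\xi=\Lambda_t(\beta)$, where $\Lambda_t(\beta):=2\arctan(e^{-t}\tan(\beta/2))$. We have

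$$\partial_\beta\Lambda=\frac{1}{\cosh t+\sinh t\cos\beta},\qquad \partial_t\Lambda=\frac{-\sin\beta}{\cosh t+\sinh t\cos\beta}. \tag{3}$$

Thus $\Lambda_t$ is a convex increasing bijection of $[0,\pi]$, with $\Lambda_t(\beta)\le\beta$ and $\partial_\beta\Lambda\le e^t$.

## 3 ENTAILMENT CONES AND THEIR VIOLATIONS

Fix $\varepsilon\in[0,1)$, and let $D_\varepsilon:=\{x:\varepsilon<\|x\|<1\}$ and $t_0:=2\operatorname{arctanh}\varepsilon$.

**Definition 3.1** (Outward cones). **Outward cones** on $D_\varepsilon$ are sets $\mathfrak S_x=\exp_x\Gamma_x$, where the $\Gamma_x$ are nonzero closed convex cones of tangent vectors such that

- the set of unit vectors of $\Gamma_x$ depends continuously on $x$ in the Hausdorff metric, and
- the largest angle $\psi(x)$ between a vector of $\Gamma_x$ and the outward axis is at most π/2.

We call $\psi(x)$ the **aperture**. The cones are **symmetric** if ψ depends only on $t$ and $\Gamma_x$ contains all vectors within the angle ψ of the axis.

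The second condition says that the norm increases along every ray of a cone. For symmetric cones, following Anonymous (2026), we put

$$h:=h_{\max}\sin\psi,\qquad C_T(\psi):=\int_{t_0}^T\sin\psi\,dt,$$

and call $C_\infty(\psi)$ the **capacity**. The cones of Ganea et al. have $h\equiv K$. We denote their aperture by $\psi_K$ and the radius of their infeasible ball by $\varepsilon_K$, so that $h_{\max}(\varepsilon_K)=K$. Symmetric cones on $D_\varepsilon$ are **(ε, δ)-transitive** if $h+\delta$ is non-increasing, where $\delta\ge0$ is a function called the budget.

A **chain** with $m$ links is a sequence $x=y_0,\dots,y_m=z$ with $y_{i+1}\in\mathfrak S_{y_i}\setminus\{y_i\}$. We call $z$ a **descendant** of $x$. An **ideal descendant** of $x$ is the endpoint of a ray of $\mathfrak S_y$, where $y$ is $x$ or a descendant of $x$.

Let $f(x,z)$ be the angle between $\Gamma_x$ and the direction from $x$ to $z$. For symmetric cones this is the entailment loss $\max(0,\Xi(x,z)-\psi(x))$. The **violation** and the **reach** at $x$ are

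$$V(x):=\sup_z f(x,z),\qquad \Theta(x):=\sup_\xi\angle xO\xi,$$

where $z$ runs over the descendants and ξ over the ideal descendants of $x$. Transitivity means $V\equiv0$. Since ideal descendants are limits of descendants, they also satisfy $f(x,\xi)\le V(x)$.

When $h$ is non-decreasing, both quantities can be computed exactly.

**Proposition 3.2** (Exact violation). *For symmetric cones, let*

$$I(t):=\int_t^\infty\frac{\tan\psi(s)}{\sinh s}\,ds\in[0,\infty].$$

*(i) We always have $\Theta(t)\ge\min(I(t),\pi)$.*

*(ii) If $h$ is non-decreasing on $[t,\infty)$, then equality holds in (i), and $V(t)=\Lambda_t^{-1}(\Theta(t))-\psi(t)$.*

The proof is given in Appendix A. The $(0,\delta_q)$ cones of Anonymous (2026), $1\le q\le\infty$, have non-decreasing $h$, and $\psi\to\pi/2$ at the origin. Hence $I(t)\to\infty$ as $t\to0$, and on a whole punctured ball

$$V=\pi-\psi\ge\pi/2 .$$

This is the largest value that the loss can take. Short chains already show the problem.

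**Proposition 3.3** (Chains of bounded length). *For symmetric cones on $D_0$, let $a:=\limsup_{t\to0}\psi(t)$, and let $V_m$ be the supremum of $f(x,z)$ over all chains with at most $m$ links. Then*

$$V_m\ge\min\big((m-1)a,\ \pi-a\big).$$

*Equality holds for the constant aperture $a\le\pi/(2m)$.*

The proof is given in Appendix B. In particular, $V_2\ge\pi/2$ for the $(0,\delta_q)$ cones, whatever $K$ and $q$ are.

## 4 THE TRADE-OFF UNDER A TOLERANCE

A small budget therefore does not imply small violations, so we constrain the violation itself.

**Definition 4.1** (Tolerance). A **tolerance** is a non-increasing $C^1$ function $\eta:[t_0,\infty)\to[0,\pi/2)$. Outward cones on $D_\varepsilon$ **have tolerance η** if $V(x)\le\eta(t(x))$ for all $x$.

**Lemma 4.2** (Extremal equation). *Let η be a tolerance, $t_1\ge t_0$ and $0\le h_1\le h_{\max}(t_1)$. The problem*

$$h'=h_{\max}\sin\eta+|\eta'|\sqrt{(h_{\max}^2-h^2)_+},\qquad h(t_1)=h_1, \tag{4}$$

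*has a unique solution on $[t_1,\infty)$. It is non-decreasing, and $h<h_{\max}$ for $t>t_1$. The aperture $\psi=\arcsin(h/h_{\max})$ satisfies*

$$I(t)=\Lambda_t\big(\psi(t)+\eta(t)\big)<\pi\qquad(t\ge t_1,\ t>0). \tag{5}$$

The proof is given in Appendix C. We call the aperture obtained from $h(t_0)=h_{\max}(t_0)$ the **extremal aperture** $\psi_*$, and set $\Phi(t):=\Lambda_t(\psi_*+\eta)$.

**Theorem 4.3** (Sharp trade-off). *Let $n\ge2$ and $\varepsilon\in[0,1)$, and let η be a tolerance.*

*(i) **Attainment.** The symmetric cones with aperture $\psi_*$ have $V=\eta$ and $\Theta=\Phi$ at every point of $D_\varepsilon$.*

*(ii) **Upper bound.** All outward cones on $D_\varepsilon$ with tolerance η, symmetric or not, satisfy at every point*

$$\Theta\le\Phi,\qquad \psi\le\min(\pi/2,\ \psi_*+\eta). \tag{6}$$

*(iii) **Sharpness.** At each radius, the second bound in (6) is the supremum of the apertures of symmetric cones on $D_\varepsilon$ with tolerance η.*

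*(iv) **Capacity.** There is a constant $A=A(\varepsilon,\eta)$ such that, for all symmetric cones on $D_\varepsilon$ with tolerance η and all $T\in(t_0,\infty)$,*

$$C_T(\psi)\le C_T(\psi_*)+A,\qquad \Big|C_T(\psi_*)-\int_{t_0}^T\sin\eta\,dt\Big|\le A. \tag{7}$$

*If $\sup(\sin\eta+|\eta'|)<2\sqrt2/3$, then $\psi_*$ is the unique maximizer, in the sense that*

$$\limsup_{T\to\infty}\big(C_T(\psi)-C_T(\psi_*)\big)<0\quad\text{unless }\psi=\psi_*. \tag{8}$$

Parts (i)–(iii) are proved in Appendix D, and part (iv) in Appendix E.

**Discussion** For $\eta\equiv0$, equation (4) gives $h\equiv h_{\max}(\varepsilon)$. Then (6) and (8) yield Proposition 3.2 and Corollary 3.3 of Anonymous (2026). For other tolerances, (7) shows that infinite capacity is possible exactly when $\int\eta\,dt=\infty$, regardless of ε. The condition for (8) covers every constant tolerance below $\arccos(1/3)\approx70.5^\circ$.

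Outwardness cannot be omitted. In the Klein model, where geodesics are straight, the translates of a fixed convex cone are transitive and defined everywhere.

## 5 EXTREMAL CONES FOR A CONSTANT TOLERANCE

In this section η is constant. Then (4) says that $h-\sin\eta\cdot r^2/(1-r^2)$ is constant, since $r^2/(1-r^2)=(\cosh t-1)/2$. The extremal aperture is therefore (1), with

$$K=\frac{\varepsilon(1-\varepsilon\sin\eta)}{1-\varepsilon^2}.$$

For ε = 0 we have $\sin\psi_*=r\sin\eta$. Integrating, with $dt/\sinh t=dr/r$ in (5), gives the following case of Theorem 4.3.

**Corollary 5.1** (Cones without an infeasible ball). *The cones on $D_0$ with aperture $\arcsin(r\sin\eta)$ satisfy*

$$V\equiv\eta,\qquad\Theta=\eta-\arcsin(r\sin\eta),\qquad C_T=2\sin\eta\,\log\cosh(T/2).$$

*All outward cones on $D_0$ with $V\le\eta$ satisfy*

$$\Theta\le\eta-\arcsin(r\sin\eta),\qquad \psi\le\eta+\arcsin(r\sin\eta). \tag{9}$$

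The first inequality of (9) is the cost of removing the ball. However close a concept is to the origin, its descendants spread over a polar angle of at most η from it.

The condition that $h$ be non-increasing has an equally simple counterpart.

**Proposition 5.2** (A sufficient condition). *Symmetric cones have $V\le\eta$ whenever $h-\sin\eta\cdot r^2/(1-r^2)$ is non-increasing.*

The proof is given in Appendix F.

## 6 COMPARISON WITH THE MAXIMUM-ENTROPY CONES

Theorem 5.1 of Anonymous (2026) provides cones on $D_0$ that have $h+\delta\equiv K$ and approach $\psi_K$ at large radii. The cones of Corollary 5.1 have unbounded $h$, so they do not share these properties. The next result keeps the properties and adds a nearly optimal guarantee on all chains.

**Corollary 6.1** (Least violation of a continuation). *Let $K>0$ and $\varepsilon_K<r_1<1$. Consider the outward cones on $D_0$ that equal the cones of Ganea et al. for $r\ge r_1$. The infimum of $\sup_xV(x)$ over these cones is*

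$$\eta_{\min}=\arctan\frac{\sin\psi_K(r_1)}{r_1+\cos\psi_K(r_1)}. \tag{10}$$

*It is approached by symmetric cones with non-decreasing $h$, which are $(0,\delta)$-transitive with $\delta=K-h$. For $r_1=\varepsilon_K$, (10) is still a lower bound, and it equals $\pi/2-\arctan\varepsilon_K$.*

The proof is given in Appendix F. As Table 2 shows, keeping the original cones on their entire domain forces a large violation, and the cost falls quickly as $r_1$ grows.

Table 2: Values of (10) for $K=0.1$.

| $r_1$ | $\varepsilon_K\approx0.099$ | 0.2 | 0.3 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| $\eta_{\min}$ | 84.3° | 24.0° | 13.6° | 5.8° | 0.6° |

These continuations may have less capacity than the original cones. A larger budget removes this loss without raising the violation.

**Corollary 6.2** (Arbitrary capacity). *Let $K,M>0$ and $\eta\in(0,\pi/2)$. There are symmetric cones on $D_0$ with $V\le\eta$ and capacity at least $M$ that are $(0,\delta)$-transitive with a bounded budget, and that have $\psi=\psi_K$ and $\delta=0$ for all large $t$.*

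The proof is also given in Appendix F.

## 7 CONCLUSION

We extended the capacity–feasibility trade-off from exact transitivity to all non-increasing tolerances and identified the extremal cones. Any positive constant tolerance permits infinite capacity without an infeasible ball, but a small one forces narrow cones near the origin. The exact maximizer of the capacity remains undetermined when the condition for (8) fails. Our results concern the worst case over all chains. We ran no experiments, and the effect of (1) on trained embeddings remains to be tested.

## A PROOF OF PROPOSITION 3.2

*Proof.* Fix $x$ with hyperbolic norm $t$. Note that $G(h(s),s)=\tan\psi(s)/\sinh s$.

(i) Let $0\le\varphi<\min(I(t),\pi)$, and choose $T$ with $\int_t^TG(h(s),s)\,ds>\varphi$. Take a partition $t=s_0<\dots<s_m=T$ and $\lambda\in[0,1]$. In a plane through $O$ and $x$, form the chain from $x$ whose link from norm $s_i$ to norm $s_{i+1}$ has Clairaut constant $\lambda h(s_i)$, with all links turning the same way. Its total sweep is

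$$\sum_i\int_{s_i}^{s_{i+1}}G(\lambda h(s_i),s)\,ds.$$

By Fatou's lemma and the continuity of $h$, this exceeds φ for λ = 1 and a sufficiently fine partition. It is continuous in λ and vanishes at λ = 0, so it equals φ for some λ. The radial ray from the end of that chain gives an ideal descendant at polar angle φ.

(ii) A link starting at $y$ has Clairaut constant at most $h(t(y))$, which is at most $h(s)$ for $s\ge t(y)$. By (2) and the triangle inequality on the sphere, every descendant $z$ satisfies

$$\angle xOz\le\int_t^{t(z)}G(h(s),s)\,ds. \tag{11}$$

Passing to ideal descendants gives $\Theta\le I$, hence equality in (i).

Next we show that the ray from $x$ through any descendant $z$ ends at an ideal descendant. Let $c$ be its Clairaut constant. Since $t(z)>t$, the ray moves outward at $z$, and a final portion of the segment $xz$ climbs from norm $t$ to norm $t(z)$. If $c>h(t(z))$, then $c>h(s)$ on $[t,t(z)]$, so

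$$\angle xOz\ge\int_t^{t(z)}G(c,s)\,ds>\int_t^{t(z)}G(h(s),s)\,ds,$$

contradicting (11). Thus $c\le h(t(z))$, and the part of the ray beyond $z$ is a ray of $\mathfrak S_z$.

Conversely, ideal descendants are limits of descendants. Therefore $\sup_z\Xi(x,z)=\sup_\xi\Xi(x,\xi)=\Lambda_t^{-1}(\Theta)$. This number is at least $\psi(t)$, and subtracting $\psi(t)$ gives $V(t)$. □

## B PROOF OF PROPOSITION 3.3

*Proof.* Choose norms $s_1<\dots<s_m$ along a sequence with $s_m\to0$, $s_i/s_{i+1}\to0$ and $\psi(s_i)\to a$. In a plane, start at a point $x$ of norm $s_1$ and follow a boundary ray of its cone up to norm $s_2$. Continue in the same way, always turning to the same side, and follow the last ray to its endpoint ξ.

For $i<m$, the $i$-th link sweeps $\Lambda_{s_i}(\psi(s_i))-\Lambda_{s_{i+1}}(\alpha_i)$, where its angle of arrival $\alpha_i\le\pi/2$ satisfies $\sin\alpha_i\le\sinh s_i/\sinh s_{i+1}\to0$. The last ray sweeps $\Lambda_{s_m}(\psi(s_m))$. Each sweep tends to $a$. If the total exceeds π, we shrink the angles continuously until it equals π. Then

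$$\Xi(x,\xi)\ge\angle xO\xi\to\min(ma,\pi).$$

Since ξ is a limit of ends of chains with $m$ links, $V_m\ge\min(ma,\pi)-a$.

Now let $\psi\equiv a\le\pi/(2m)$, and take a chain from $x$ to $z$ with at most $m$ links. Put $t=t(x)$, and let $\xi_i$ be the endpoint of the ray extending the $i$-th link. Each such ray sweeps at most $\Lambda_t(a)$. By convexity, $\angle xO\xi_i\le m\Lambda_t(a)\le\Lambda_t(ma)$, so $\Xi(x,\xi_i)\le ma$. In the Klein model, $z$ lies in the convex hull of $x$ and the $\xi_i$. The cone of aperture $ma\le\pi/2$ at $x$ is convex, so $\Xi(x,z)\le ma$ and $f(x,z)\le(m-1)a$. □

## C PROOF OF LEMMA 4.2

*Proof.* The right side of (4) is continuous, nonnegative, and bounded on bounded intervals of $t$. By Peano's theorem, a solution exists on $[t_1,\infty)$. Every solution is non-decreasing and hence nonnegative. The right side is non-increasing in $h\ge0$, so the squared difference of two solutions is non-increasing. This gives uniqueness.

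Wherever $h=h_{\max}$, we have $(h-h_{\max})'=(\sinh t\sin\eta-\cosh t)/2<0$. Hence $h-h_{\max}$ is negative just after $t_1$ and cannot have a first zero later. So ψ is $C^1$ with values in $[0,\pi/2)$ for $t>t_1$.

Put $\beta:=\psi+\eta$. Equation (4) reads

$$(\sinh t\sin\psi)'=\sinh t\,(\sin\eta+|\eta'|\cos\psi). \tag{12}$$

Since $|\eta'|=-\eta'$, this is equivalent to $\beta'\cos\psi=\sin\eta-\coth t\sin\psi$. Substituting $\sin\eta=\sin\beta\cos\psi-\cos\beta\sin\psi$ gives

$$\beta'-\sin\beta=-\tan\psi\,(\coth t+\cos\beta).$$

By (3),

$$\frac{d}{dt}\Lambda_t(\beta(t))=\frac{\beta'-\sin\beta}{\cosh t+\sinh t\cos\beta}=-\frac{\tan\psi}{\sinh t}. \tag{13}$$

As $\beta\le\pi/2+\eta(t_0)<\pi$, we have $\Lambda_t(\beta)<\pi$ and $\Lambda_t(\beta)\to0$ as $t\to\infty$. Integrating (13) proves (5) for $t>t_1$. The case $t=t_1>0$ follows by continuity. □

## D PROOF OF THEOREM 4.3 (i)–(iii)

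*Proof of (i).* Combine Proposition 3.2 (ii) with Lemma 4.2. □

*Proof of (ii).* It suffices to prove $\Theta\le\Phi$. Indeed, every ray of $\mathfrak S_x$ ends at an ideal descendant, so $\Lambda_t(\psi(x))\le\Theta(x)$, and the second bound follows from the first.

Suppose that some point $y$ has an ideal descendant ξ with $\angle yO\xi>\Phi(t(y))$. We follow the ancestors of ξ inward and obtain a contradiction at the inner boundary of $D_\varepsilon$. Set

$$Q(x):=\angle xO\xi-\Phi(t(x)),\qquad b:=Q(y)>0,\qquad b_1:=b\,e^{-t(y)}.$$

Let $P$ be the set of points having ξ as an ideal descendant, and let $\bar P$ be its closure in $D_\varepsilon$. By continuity, $f(x,\xi)\le\eta(t(x))$ on $\bar P$.

Let $u(x)$ be the unit vector at $x$ pointing to ξ, and let $W(x)$ be its nearest point in $\Gamma_x$. The field $W$ is continuous on $D_\varepsilon$, because the cones $\Gamma_x$ are closed, convex, and vary continuously. On $\bar P$, it is nonzero and makes the angle $f(x,\xi)\le\eta$ with $u$.

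**Step 1: a backward step.** We use Klein coordinates in this step. We claim that for $x\in\bar P$ and small $s>0$ there is $x_s\in\bar P$ with

$$t(x_s)\le t(x),\qquad x_s=x-sW(x)+o(s). \tag{14}$$

Take a closed Euclidean ball $B\subset D_\varepsilon$ with center $x$ and radius $2a$, and let $s\max_B|W|\le a$. For $p\in P$ with $|p-x|\le a$, the continuous map $w\mapsto p-sW(w)$ sends $B$ into $B$. By Brouwer's theorem, $p=w+sW(w)$ for some $w\in B$. Geodesics are straight in these coordinates, so $p\in\mathfrak S_w$. Hence $w\in P$ and $t(w)\le t(p)$.

Let $p\to x$ and pass to a convergent subsequence of the points $w$. The limit $x_s\in\bar P\cap B$ satisfies $x=x_s+sW(x_s)$ and $t(x_s)\le t(x)$. The continuity of $W$ now gives (14).

**Step 2: the excess grows backward.** Let $x\in\bar P$ satisfy $t:=t(x)\le t(y)$ and $Q(x)\ge b$. Put $\beta:=\Xi(x,\xi)$. Since $Q(x)=\Lambda_t(\beta)-\Lambda_t(\psi_*+\eta)$ and $\partial_\beta\Lambda\le e^t$,

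$$\beta\ge\psi_*+\eta+b_1.$$

Since $W$ is outward, also $\beta\le\pi/2+\eta<\pi$. Thus $0<\angle xO\xi<\pi$, and $Q$ is differentiable at $x$.

Let $e_1$ be the outward unit vector, and write $u=\cos\beta\,e_1+\sin\beta\,e_2$ with $e_1,e_2$ orthonormal. The gradients of $t$ and of $\angle xO\xi$ are $e_1$ and $-e_2/\sinh t$.

Write the orthogonal projection of $W$ onto the span of $e_1,e_2$ as $\rho(\cos\gamma\,e_1+\sin\gamma\,e_2)$. Here $\rho>0$ because $\langle W,u\rangle>0$, and $|\gamma|\le\pi/2$ because $W$ is outward. As ρ is at most the length of $W$, we have $\cos(\beta-\gamma)\ge\cos\eta$. Since $\beta-\gamma\in(-\pi/2,3\pi/2)$, this forces $|\beta-\gamma|\le\eta$. Therefore

$$\psi_*(t)+b_1\le\gamma\le\pi/2. \tag{15}$$

Taking $x=y$ shows that $b_1\le\pi/2$, so $\mu:=\frac12\sin b_1$ is positive. By (13) and (15),

$$dQ(W)=\frac{\rho\,(\cos\gamma\tan\psi_*-\sin\gamma)}{\sinh t}=-\frac{\rho\sin(\gamma-\psi_*)}{\sinh t\cos\psi_*}\le-\frac{2\mu\rho}{\sinh t}.$$

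Define $E:=Q+\mu\log\tanh(t/2)$. The derivative of $\log\tanh(t/2)$ along $W$ is $\rho\cos\gamma/\sinh t$. Hence

$$dQ(W)<0\quad\text{and}\quad dE(W)<0\quad\text{at }x. \tag{16}$$

**Step 3: the inner boundary.** For $\tau\in(t_0,t(y))$, the set

$$A_\tau:=\{x\in\bar P:\ \tau\le t(x)\le t(y),\ Q(x)\ge b\}$$

is compact and contains $y$. Let $x$ maximize $E$ on $A_\tau$. If $t(x)>\tau$, then (14) and (16) show that $x_s\in A_\tau$ and $E(x_s)>E(x)$ for small $s$. This is impossible, so $t(x)=\tau$.

If ε > 0, then (15) gives $\psi_*(\tau)\le\pi/2-b_1$ for every such τ. This contradicts $\psi_*(\tau)\to\pi/2$ as $\tau\downarrow t_0$.

If ε = 0, then $E(x)\ge E(y)$ gives

$$\pi\ge Q(x)\ge b+\mu\log\frac{\tanh(t(y)/2)}{\tanh(\tau/2)},$$

which fails for small τ. □

*Proof of (iii).* Fix $t_1>t_0$. For $0<\sigma<t_1-t_0$, let $\chi_\sigma$ be a non-increasing $C^1$ function equal to 1 up to $t_1-\sigma$ and to 0 from $t_1$ on. Then $\eta\chi_\sigma$ is a tolerance. Let $\psi_\sigma$ be its extremal aperture. By (i), the corresponding cones have $V=\eta\chi_\sigma\le\eta$. By uniqueness in (4), $\psi_\sigma=\psi_*$ up to $t_1-\sigma$. Hence (13) gives

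$$\Lambda_{t_1}(\psi_\sigma(t_1))=\Phi(t_1-\sigma)-\int_{t_1-\sigma}^{t_1}\frac{\tan\psi_\sigma}{\sinh s}\,ds.$$

Take a sequence $\sigma\to0$ along which $\psi_\sigma(t_1)$ converges to some $a$. Suppose that $a<\pi/2$. Since $\sinh s\,\sin\psi_\sigma(s)$ is non-decreasing, on the interval of integration

$$\sin\psi_\sigma\le\sin\psi_\sigma(t_1)\,\frac{\sinh t_1}{\sinh(t_1-\sigma)}.$$

For small σ in the sequence, the right side is bounded away from 1. The integral thus tends to 0, and $a=\psi_*(t_1)+\eta(t_1)$. So $a$ equals π/2 or $\psi_*(t_1)+\eta(t_1)$, and in both cases it is at least the bound in (6). □

## E PROOF OF THEOREM 4.3 (iv)

*Proof.* Let $g:=\tan\psi/\sinh t$ and $g_*:=\tan\psi_*/\sinh t$. By Proposition 3.2 (i) and (6), $\min(I,\pi)\le\Phi<\pi$. Hence $\Delta:=\Phi-I$ satisfies $0\le\Delta\le\Phi$. It is locally absolutely continuous, with $\Delta'=g-g_*$ almost everywhere. Put

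$$w:=\sinh t\,\cos^3\psi_*,\qquad U:=w\Delta.$$

The function $U$ is bounded, since

$$0\le U\le\Phi\sinh t\le A_1:=\tan\big(\pi/4+\eta(t_0)/2\big).$$

Also $U\to0$ as $t\downarrow t_0$, because $w\to0$ both for ε = 0 and for ε > 0.

On $[0,\pi/2)$, the sine is a concave function of the tangent, with derivative $\cos^3$. Therefore, almost everywhere,

$$\sin\psi-\sin\psi_*\le w\,(g-g_*)=U'-\frac{w'}{w}\,U. \tag{17}$$

Write $S:=\sin\psi_*$ and $k:=\sin\eta+|\eta'|\cos\psi_*$. By (12), $S'+S\coth t=k$, so

$$\frac{w'}{w}=\coth t-\frac{3S\,(k-S\coth t)}{1-S^2}=\frac{(1+2S^2)\coth t-3kS}{1-S^2}. \tag{18}$$

**Proof of (7).** Integrate $S'+S\coth t=k$ from $t_0+1$ to $T$. The function $S$ is bounded, and both $|\eta'|$ and $\coth t-1$ are integrable on $[t_0+1,\infty)$. This gives the second inequality of (7).

For the first, let $\eta_\infty:=\lim_{t\to\infty}\eta(t)$. By (12),

$$S(t)=\frac{1}{\sinh t}\Big(\sinh t_0+\int_{t_0}^tk(s)\sinh s\,ds\Big)\to\sin\eta_\infty<1,$$

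where the contribution of $|\eta'|$ vanishes by dominated convergence. Thus $k-S\coth t\le|\eta'|+o(1)$. By the first expression in (18), there are $T_0>t_0$ and $A_2>0$, depending only on ε and η, such that $w'/w\ge-A_2|\eta'|$ on $[T_0,\infty)$. We bound $\sin\psi-\sin\psi_*$ by 1 before $T_0$ and by (17) afterwards. This gives

$$C_T(\psi)-C_T(\psi_*)\le T_0+A_1+A_1A_2\,\pi/2.$$

**Proof of (8).** Let $\bar k:=\sup(\sin\eta+|\eta'|)<2\sqrt2/3$. The last numerator in (18) is at least

$$1+2S^2-3\bar kS\ge c_0:=1-9\bar k^2/8>0.$$

Hence $w'/w\ge c_0$, and (17) yields

$$C_T(\psi)-C_T(\psi_*)\le U(T)-c_0\int_{t_0}^TU\,dt.$$

If $\int_{t_0}^\infty U=\infty$, the right side tends to $-\infty$.

Otherwise, note that $U'\ge-wg_*=-S\cos^2\psi_*\ge-1$. Thus $U(T)^2/2\le\int_T^\infty U\to0$, and the right side tends to $-c_0\int_{t_0}^\infty U$. This is negative unless $\Delta\equiv0$. In that case $g=g_*$ almost everywhere, and $\psi=\psi_*$ by continuity. □

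## F PROOFS OF PROPOSITION 5.2 AND COROLLARIES 6.1 AND 6.2

We use the following observation. Enlarging the cones at the points of larger norm than $x$, while keeping the cone at $x$, cannot decrease $V(x)$.

*Proof of Proposition 5.2.* Fix $x$, and let $\tilde h$ solve (4) with $t_1=t(x)$ and $h_1=h(t_1)$. By hypothesis, $h\le\tilde h$ on $[t_1,\infty)$. Replace $h$ by $\tilde h$ on this interval. By Proposition 3.2 (ii) and (5), the new cones have violation η at $x$. The observation gives $V(x)\le\eta$. □

*Proof of Corollary 6.1.* Write $\psi_1:=\psi_K(r_1)$. Formula (10) is equivalent to $\sin(\psi_1-\eta_{\min})=r_1\sin\eta_{\min}$. Thus $\eta_{\min}$ is the solution of

$$\eta+\arcsin(r_1\sin\eta)=\psi_1,$$

whose left side is strictly increasing in $\eta\in[0,\pi/2)$. If $\sup V<\pi/2$, then (9) with $\eta=\sup V$ and $r=r_1$ gives $\sup V\ge\eta_{\min}$. Otherwise this bound is trivial. The argument also applies when $r_1=\varepsilon_K$.

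Conversely, let $r_1>\varepsilon_K$, so that $\psi_1<\pi/2$, and let $\eta\in(\eta_{\min},\pi/2)$. The proof of Theorem 4.3 (iii) gives symmetric cones on $D_0$ with $V\le\eta$, whose function $h_\sigma$ is non-decreasing and exceeds $K$ at $r_1$. Set $h:=\min(h_\sigma,K)$. Then $h$ is non-decreasing and equals $K$ for $r\ge r_1$.

At a point where $h_\sigma\le K$, the observation gives $V\le\eta$. At any other point, $h\equiv K$ from that radius on, so $V=0$ by Proposition 3.2 (ii) and (5) with zero tolerance. Finally, $\delta=K-h$ is nonnegative and $h+\delta\equiv K$. □

*Proof of Corollary 6.2.* Let $h_*:=\frac12\sin\eta\,(\cosh t-1)$ be the function of the cones in Corollary 5.1. Choose $T$ with $h_*(T)\ge K$ and $2\sin\eta\log\cosh(T/2)\ge M$. Let $L$ be continuous and non-increasing, equal to $h_*(T)$ on $[0,T]$ and to $K$ on $[T+1,\infty)$.

Set $h:=\min(h_*,L)$ and $\delta:=L-h$. Then δ is nonnegative, bounded, and zero for $t\ge T$, and $h+\delta=L$ is non-increasing. The function $h-h_*=\min(0,L-h_*)$ is non-increasing, so $V\le\eta$ by Proposition 5.2. Since $h=h_*$ on $(0,T]$, the capacity is at least $M$, and $\psi=\psi_K$ for $t\ge T+1$. □
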